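# The Optimal Speed-up of Nearest Neighbor Search by Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Associative memories accelerate nearest neighbor search by superposing many patterns in one array of synapses. We determine the best time and space exponents of this approach on random patterns, for all memories whose synapses have a subpolynomial signal-to-noise ratio. The order of the interactions, the hierarchy of classes and the adaptive read-out are arbitrary. For $n$ dense patterns and a query with correlation $\alpha$, time $n^{\rho_q}$ and space $n^{1+\rho_u}$ are attainable if and only if $\sqrt{\rho_q}+\alpha\sqrt{\rho_u}\ge\sqrt{1-\alpha^2}$. We also find the exact region for sparse patterns. The lower bounds follow from one inequality, valid for every data structure and any number of probes. They extend the known optimality of hashing among fixed lists of points to superposed, clipped and data-dependent memories, to proximity graphs under any search strategy, and to all combinations of these.

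## 1. Introduction

Given $n$ stored patterns and a corrupted copy of one of them, we want to identify the original without looking at the whole collection. Gripon, Löwe and Vermet [14] analyzed a neural approach to this task. The patterns are divided into classes of size $k$, each class is summarized by its $d\times d$ Hebbian matrix, and only the class with the best score is searched. They showed that this succeeds when $d\ll k\ll d^2$ and the number of classes is not too large. They proposed interactions of higher order, cascades of memories, better allocation, and pooling schemes that return the neighbor directly as ways to go further.

Their algorithm reads $nd^2/k\gg n$ synapses. So the main question is left open: how fast can the search become when all these improvements are combined, and can it be faster than hashing?

The known tight lower bounds do not answer this. They concern either one or two memory accesses, or hashing schemes in which a query pays for every point in the lists it opens. An associative memory obtains information about many patterns from one synapse. It can combine synapses with signs, and it can choose the next synapse according to what it has seen. Searches in proximity graphs also escape these bounds, because they are adaptive and their lists depend on the data.

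In this note we answer the question for a class that we call *stable memories*. It contains arbitrary sums of features stored with subpolynomial precision, clipped synapses, inverted lists and pruned proximity graphs. The key quantity is the *load* of a memory cell, which measures how many patterns influence its content. We show that every successful search algorithm induces a family of locality-sensitive filters whose sizes are the loads. We then show that a cell of a stable memory has a load comparable to its size, even when it superposes all $n$ patterns.

We treat the two scenarios of [14], and in both we obtain matching upper and lower bounds on the exponents. In particular, for dense patterns a memory of almost linear size needs time $n^{1-\alpha^2-o(1)}$, and time $n^{o(1)}$ needs space $n^{1/\alpha^2-o(1)}$. We also prove the curse of dimensionality for stable memories: in polynomial space, finding the nearest neighbor of a random query takes time $n^{1-o(1)}$ as soon as $d\gg\log n$.

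These trade-offs are not claimed for unrestricted data structures, for which the dense one is known to fail in almost linear space [20].

Section 3 contains the model and the general inequality. Sparse patterns are treated in Section 4 and dense ones in Section 5.

## 2. Related work

Class summaries for similarity search appear in [25, 16, 14]. Interactions of higher order increase the storage capacity of associative memories [17, 11], but capacity results do not bound the number of synapses a query must read.

Andoni, Laarhoven, Razenshteyn and Waingarten [2] obtained the trade-off of Section 5 by hashing; see also Christiani [8]. They proved it optimal for data-independent lists of points, and proved tight space bounds for one probe and, for restricted word size, two probes. They also conjectured that their lower bound extends beyond lists of points. Andoni and Razenshteyn [3] proved a lower bound for data-dependent partitions with short descriptions, at the balanced point of the curve. Filters for sparse data, and lower bounds within that framework, are studied in [9, 1]. The exponents and filters below come from this line of work, as does the use of hypercontractivity followed by Hölder's inequality. Our contribution is the passage from superposed, adaptive and data-dependent memories to filters.

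Panigrahy, Talwar and Wieder [22] proved general cell-probe bounds through metric expansion. These become trivial beyond a logarithmic number of probes. The same paper proves stronger bounds for dynamic structures with low contention, and this is the earlier work closest in spirit to ours. Graph-based search on the sphere is analyzed in [18, 23, 19].

McCauley [20] used function inversion to beat the trade-off of [2] in almost linear space; see also [12]. Some restriction on the memory is therefore necessary.

Our proofs borrow two further ideas. One is the hybrid argument of Bennett, Bernstein, Brassard and Vazirani [6]. The other is the counting argument for objects defined by few sample points, due to Clarkson and Shor [10] and familiar from sample compression and violator spaces [13].

## 3. Stable memories

Let $\pi$ be the law of a pair $(y,z)$ in a finite set, where $y$ is a pattern and $z$ is its corrupted version. The database $\mathbf x=(x^1,\dots,x^n)$ consists of independent copies of $y$. A label $\mu$ is drawn uniformly, and the query $x^0$ is obtained by corrupting $x^\mu$. The search succeeds if it returns $\mu$. We write $\delta$ for the probability of success.

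A *memory* consists of cells $s=1,\dots,S$. Given $\mathbf x$, their contents are drawn once, independently, from laws $P_s(\mathbf x)$. An ordinary data structure is the case where these laws are point masses. The algorithm sees the query, reads cells adaptively, and may do any computation. We may assume that it reads no cell twice. Both the memory and the algorithm may depend on a random *seed*, independent of the database, which includes the coins of the algorithm.

Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. Let $\mathbf x^{\mu\leftarrow y}$ be the database with $x^\mu$ replaced by $y$. Put
$$
\phi_s(\mu,y)=h^2\big(P_s(\mathbf x),P_s(\mathbf x^{\mu\leftarrow y})\big),
\qquad
L_s=\sum_{\mu=1}^n \mathbb E_y\,\phi_s(\mu,y).
$$
We call $L_s$ the *load* of the cell. For a deterministic cell, $L_s/n$ is the probability that resampling a random pattern changes its content.

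Finally, fix the seed and the contents, and let $a_s$ be the probability that cell $s$ is read by a query drawn independently of the database.

**Theorem 3.1.** *Let $p,r>1$ be such that, under $\pi$,*
$$
\mathbb E[f(z)g(y)]\le \|f\|_p\|g\|_r\qquad\text{for all } f,g\ge0. \tag{1}
$$
*Let $\mathcal G$ be an event determined by the database and the seed, and suppose that $\delta\ge4\big(1/n+\mathbb P(\mathcal G^c)\big)$. Then, for every memory and every algorithm,*
$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_s a_s^{1/p}L_s^{1/r}\Big]\ \ge\ \frac{\delta^3}{32}\,n^{1/r}.
$$

*Proof.* Draw the seed, the database $\mathbf x$, the label $\mu$ and a pair $(y,z)\sim\pi$ independently. We compare two runs on the query $z$. The *planted run* uses the memory of $\mathbf x^{\mu\leftarrow y}$, and returns $\mu$ with probability $\delta$. The *null run* uses the memory of $\mathbf x$. It is independent of $\mu$, so it returns $\mu$ with probability at most $1/n$.

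First fix the seed, $\mathbf x$, $\mu$, $y$ and $z$, so that only the contents are random. Write $\phi_s=\phi_s(\mu,y)$ and $\zeta=\delta^2/8$. Modify the algorithm so that it stops with an alarm just before a read that would bring the sum of the $\phi_s$ over the cells read above $\zeta$.

We claim that the two laws of the modified transcript have affinity $\int\sqrt{dP\,dQ}$ at least $1-\zeta$. We show by induction on the number of unread cells that, with a remaining budget $b$, the rest of the transcript has affinity at least $1-b$. If the algorithm stops, the affinity is $1$. Otherwise it reads the same cell $s$ in both runs, and $\phi_s\le b$. The unread cells are independent of those already read, so the affinity is at least
$$
(1-\phi_s)(1-b+\phi_s)=1-b+\phi_s(b-\phi_s)\ge 1-b .
$$
This proves the claim. Hence the two laws are at total variation distance at most $\sqrt{2\zeta}=\delta/2$.

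Apply this to the event that the modified algorithm raises the alarm or returns $\mu$, and average over everything we fixed. We obtain
$$
\delta\le \mathbb P(\text{alarm in the null run})+\frac1n+\frac\delta2 .
$$
So with probability at least $\delta/4$, the event $\mathcal G$ holds and the null run raises the alarm. Let $R(z)$ be the set of cells read by the unmodified null run. By Markov's inequality,
$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_s \mathbf 1_{\{s\in R(z)\}}\,\phi_s(\mu,y)\Big]\ge\frac{\delta\zeta}4=\frac{\delta^3}{32}. \tag{2}
$$

Now condition instead on the seed, on $\mathbf x$, on the contents of its memory, and on $\mu$. The pair $(y,z)$ still has law $\pi$. However adaptive the algorithm is, the indicator in (2) is now a function of $z$ alone, and $\phi_s(\mu,\cdot)$ is a function of $y$ alone. Both take values in $[0,1]$, so (1) gives
$$
\mathbb E_{y,z}\big[\mathbf 1_{\{s\in R(z)\}}\phi_s(\mu,y)\big]\le a_s^{1/p}\big(\mathbb E_y\phi_s(\mu,y)\big)^{1/r}.
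$$
By Jensen's inequality, the average of the right-hand side over $\mu$ is at most $a_s^{1/p}(L_s/n)^{1/r}$. Inserting this into (2) finishes the proof. ∎

We now describe two kinds of cells with small load.

**Hebbian cells.** A Hebbian cell with signal-to-noise ratio at most $\Lambda$ contains
$$
\sum_{\mu=1}^n f_\mu(x^\mu)+\xi,
\qquad\text{where } \xi\sim\mathcal N(0,1)\ \text{ and }\ \sum_{\mu}\operatorname{Var}f_\mu(x^\mu)\le\Lambda .
$$
The real functions $f_\mu$ are arbitrary and may differ from cell to cell. The *size* of the cell is $w_s=1$. The condition $\Lambda=n^{o(1)}$ says that a synapse has $o(\log n)$ reliable bits on the scale of its standard deviation.

For example, take $f_\mu(x)=x_lx_m/\sqrt k$ on a class of size $k$, and $f_\mu=0$ elsewhere. This is a synapse of the dense model of [14], with a noise of the same order as the crosstalk already present in it. Other choices give higher orders, arbitrary kernels, overlapping classes, and classes that depend on the value of a pattern.

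**Selection cells.** Regard a database as a set $D$ of pairs $(\mu,x^\mu)$ with distinct labels. A selection rule assigns to each such set a subset $\kappa(D)\subseteq D$, subject to two conditions:

1. If $\kappa(D)\subseteq D'\subseteq D$, then $\kappa(D')=\kappa(D)$.
2. If $e$ is a pair whose label is not in $D$, and $\kappa(\kappa(D)\cup\{e\})=\kappa(D)$, then $\kappa(D\cup\{e\})=\kappa(D)$.

The cell contains $\kappa(D)$, without noise, and has size $w_s=1+|\kappa(D)|$. Here are three examples.

- An inverted list selects all patterns in a given region.
- A clipped synapse, as in the Willshaw model or the maximum rule of [25], is determined by the pattern that maximizes a feature. Ties are broken by label.
- The adjacency list of a vertex $\nu$ selects $x^\nu$ and then scans the other patterns by increasing distance from it. A candidate is accepted or rejected according to a test involving only itself and the patterns already selected. If $\nu$ is absent, nothing is selected. Rejected candidates never influence the scan, which gives both conditions. This covers nearest neighbor graphs, threshold graphs, and the pruned graphs of DiskANN with exhaustive preprocessing [15].

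A sequence of memories is *stable* if each cell is a selection cell or a Hebbian cell with $\Lambda=n^{o(1)}$, and if $\log S=n^{o(1)}$. Its *time* and *space* are
$$
T=\mathbb E\sum_s a_sw_s,\qquad W=\mathbb E\sum_{s:\,a_s>0}w_s .
$$
Thus $T$ is the expected total size read by an independent query, which is at most the worst-case total size read.

Only cells that some query can reach are charged to $W$. Hence cascades learned from the data are included. If the rule at a node is computed from the contents of its ancestors and is described by $n^{o(1)}$ bits, we give an address to every possible rule, and only those in use are counted.

**Lemma 3.2.** *Consider a memory made of Hebbian cells with ratio at most $\Lambda$ and of selection cells. Put $\lambda=1+\Lambda+\ln(nS)$. With probability at least $1-1/n$, we have $L_s\le\lambda w_s$ for all $s$.*

*Proof.* Fix the seed. It suffices to show that each cell violates the bound with probability at most $1/(nS)$.

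For a Hebbian cell, the formula for the affinity of two Gaussian laws gives
$$
L_s=\sum_\mu Z_\mu,\qquad Z_\mu=\mathbb E_y\Big[1-e^{-(f_\mu(y)-f_\mu(x^\mu))^2/8}\Big].
$$
The $Z_\mu$ are independent, lie in $[0,1]$, and satisfy $\mathbb EZ_\mu\le\frac14\operatorname{Var}f_\mu$. Therefore $\mathbb Ee^{L_s}\le e^{(e-1)\Lambda/4}\le e^\Lambda$, and Markov's inequality gives the claim.

For a selection cell, let $D$ be the database. For a set $I$ of labels put $D_I=\{(\mu,x^\mu):\mu\in I\}$, and for $\mu\notin I$ put
$$
v_\mu(I)=\mathbb P_y\big(\kappa(D_I\cup\{(\mu,y)\})\ne D_I\big),\qquad V(I)=\sum_{\mu\notin I}v_\mu(I).
$$
These numbers depend only on $D_I$. If $\kappa(D)=D_I$, then Condition 1 gives $\kappa(D_I\cup\{(\mu,x^\mu)\})=D_I$ for every $\mu\notin I$. Given $D_I$, this has probability $\prod_{\mu\notin I}(1-v_\mu(I))\le e^{-V(I)}$. So the probability that some $I$ satisfies both $\kappa(D)=D_I$ and $V(I)>|I|\ln n+\ln(nS)+1$ is at most
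$$
\frac1{enS}\sum_I n^{-|I|}=\frac{(1+1/n)^n}{enS}\le\frac1{nS}.
$$

Finally, let $\kappa(D)=D_I$ and $\mu\notin I$. By Condition 1, deleting $x^\mu$ does not change the cell. By Condition 2, inserting a random $(\mu,y)$ afterwards changes it with probability at most $v_\mu(I)$. Thus $L_s\le|I|+V(I)$. Outside the exceptional event, this is at most $(1+|I|)(1+\ln(nS))$. ∎

**Corollary 3.3.** *If (1) holds and $\delta\ge8/n$, then every stable memory satisfies*
$$
T^{1/p}\,W^{1-1/p}\ \ge\ \frac{\delta^3}{32}\Big(\frac n\lambda\Big)^{1/r},\qquad \lambda=n^{o(1)}.
$$

*Proof.* Let $\mathcal G$ be the event of Lemma 3.2. On $\mathcal G$ we have $L_s^{1/r}\le\lambda^{1/r}w_s$, because $w_s\ge1$. Write
$$
a_s^{1/p}w_s=(a_sw_s)^{1/p}\big(w_s\mathbf 1_{\{a_s>0\}}\big)^{1-1/p},
$$
and apply Hölder's inequality in Theorem 3.1. ∎

We call a pair $(\rho_q,\rho_u)\in[0,\infty)^2$ *attainable* if some stable memory has $T\le n^{\rho_q+o(1)}$, $W\le n^{1+\rho_u+o(1)}$ and $\delta\ge n^{-o(1)}$. If (1) holds for all large $n$, every attainable pair therefore satisfies
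$$
\frac{\rho_q}p+\Big(1-\frac1p\Big)(1+\rho_u)\ge\frac1r . \tag{3}
$$

**Remark 3.4.** The rules of the cells may also be learned, in any way, from a fixed half of the database, and the algorithm may be given that half for free. Indeed, the training half is a seed for the other half. If the search succeeds with probability $3/4$, it succeeds with probability at least $1/2$ on the other half, so (3) still holds.

For the upper bounds we turn filters into a Hebbian memory. The label of the neighbor is read off the synapses, so no class is searched exhaustively.

**Lemma 3.5.** *Let the patterns have coordinates in $\{0,1\}$ or in $\{-1,1\}$. Assume that*

1. *there is a random pair of sets $(A,B)$ that always satisfies $\mathbb P_z(z\in A)\le a$ and $\mathbb P_y(y\in B)\le b\le1/\ln n$, and such that $\mathbb P_{A,B}(z\in A,\,y\in B)\ge\beta$ for all $(y,z)$ in a set of $\pi$-measure $1-o(1)$;*
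2. *there is a test on the first $m=n^{o(1)}$ coordinates that accepts a pair of law $\pi$ with probability $1-o(1)$, and an independent pair with probability $o(1/n)$.*

*Then a memory of Hebbian cells with $\Lambda=O(\log n)$ succeeds with probability $1-o(1)$. It has $n^{o(1)}\big(n+(1+nb)/\beta\big)$ cells, and every query reads at most $n^{o(1)}\big(1+a(1+nb)/\beta\big)$ of them.*

*Proof.* Divide the labels into $O(1+nb\ln n)$ classes of size at most $k=\lfloor1/(b\ln n)\rfloor$. Draw $N=\lceil(\ln n)/\beta\rceil$ independent pairs $(A_j,B_j)$. Encode each label by signs $\sigma_i(\mu)$, $i\le\lceil\log_2n\rceil$. For each class $\mathcal X$ and all $i,j$, store
$$
\sqrt{\ln n}\sum_{\mu\in\mathcal X}\sigma_i(\mu)\mathbf 1_{B_j}(x^\mu)+\xi .
$$
The signal has variance at most $kb\ln n\le1$. Also store $8\sqrt{\ln n}\,x^\mu_l+\xi$ for all $\mu$ and all $l\le m$. With probability $1-o(1)$, rounding recovers all these coordinates.

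For each class and each $j$ with $x^0\in A_j$, the algorithm takes the signs of the corresponding cells as a label. It tests this candidate and returns it if the test accepts. It gives up if more than $Na\ln n$ of the sets $A_j$ contain $x^0$, which has probability at most $1/\ln n$. This gives the stated costs.

Let $\mu$ be the correct label. With probability $1-o(1)$, some $j$ has $x^0\in A_j$ and $x^\mu\in B_j$. The first such $j$ is independent of the other patterns and of the noise. Another member of the class of $\mu$ lies in $B_j$ with probability at most $kb\le1/\ln n$. If none does, all the signs are correct except with probability $O(n^{-1/2}\log n)$. So $\mu$ is a candidate with probability $1-o(1)$. By the second assumption, with probability $1-o(1)$ it is the only label that passes the test. ∎

## 4. Sparse patterns

Let the coordinates of $y\in\{0,1\}^d$ be independent and equal to $1$ with probability $\varepsilon=c/d$. Independently for each coordinate, the query copies $y_l$ with probability $\alpha$ and resamples it otherwise. When $\alpha\gg\varepsilon$, its overlap with $y$ is about $\alpha c$. We allow $\alpha\to0$, which is the extremely corrupted case mentioned in [14].

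**Theorem 4.1.** *Let $\theta\in[0,1)$, and assume that*

1. *$\varepsilon\to0$ and $\varepsilon=n^{-o(1)}$,*
2. *$\alpha=\varepsilon^{\theta+o(1)}$ and $\alpha c/\log n\to\infty$.*

*Then $(\rho_q,\rho_u)$ is attainable if and only if*
$$
\rho_q\ge\theta\qquad\text{and}\qquad\theta\rho_q+(1-\theta)\rho_u\ge\theta .
$$
*Every such pair is attained by Hebbian cells with $\Lambda=O(\log n)$ and an error probability tending to $0$.*

*Proof.* We start with necessity, for which we may assume $\theta>0$. Fix $p,r>1$ with $1<1/p+1/r<1+\theta$. We show that (1) holds for large $n$. Sharp estimates of this kind are in [24]; the following short argument is enough here.

Let $v=r/(r-1)$, so that $0<1/p-1/v<\theta$. By Hölder's inequality, it suffices to show $\|N_\alpha f\|_v\le\|f\|_p$, where $N_\alpha f(y)=\mathbb E[f(z)\mid y]$. Since $v>p$, this inequality tensorizes by Minkowski's inequality. So we may take $d=1$ and $f=1+F$, with $F\ge-1$ and $\mathbb EF=0$. Then $N_\alpha f=1+\alpha F$.

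For $t>1$ put $\psi_t(u)=(1+u)^t-1-tu$. This function is comparable to $u^2$ on $[-1,1]$ and to $u^t$ on $[1,\infty)$. Below, $C$ depends only on $p$ and $v$. Considering separately $|u|\le1$, $1<u\le1/\alpha$ and $u>1/\alpha$, we find
$$
\psi_v(\alpha u)\le C\alpha\,\psi_p(u)+C\alpha^vu^v\mathbf 1_{\{u>1\}} .
$$
Put $M=\mathbb E\psi_p(F)=\mathbb Ef^p-1$ and $G=F\mathbf 1_{\{F>1\}}$. Then $\mathbb EG^p\le CM$. Both atoms have mass at least $\varepsilon$, so $\max G^p\le CM/\varepsilon$, and hence $\mathbb EG^v\le C\varepsilon^{1-v/p}M^{v/p}$. It follows that
$$
\mathbb E(N_\alpha f)^v\le1+C\alpha M+C\big(\alpha\,\varepsilon^{1/v-1/p}\big)^vM^{v/p}.
$$
Both coefficients tend to $0$. For large $n$ the right-hand side is thus at most $1+\frac12M+\frac12M^{v/p}\le(1+M)^{v/p}$, which proves (1).

Now fix $u=1-1/p\in(0,1-\theta)$, and let $1/r$ increase to $\theta+u$ in (3). We get
$$
(1-u)\rho_q+u\rho_u\ge\theta .
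$$
The limits $u\to0$ and $u\to1-\theta$ are the two stated conditions.

For sufficiency we use Lemma 3.5. Let $m=\min(d,\lceil(\ln n)^2/(\alpha\varepsilon)\rceil)$, and accept when the overlap on the first $m$ coordinates is at least $\alpha\varepsilon m/2$. This overlap is binomial. Its mean is at least $\alpha\varepsilon m$ under $\pi$, and is $\varepsilon^2m=o(\alpha\varepsilon m)$ for an independent pair. Since $\alpha\varepsilon m\gg\log n$, Chernoff's bounds give the second assumption of the lemma.

Fix $\gamma\in(0,1]$ and put $j=\lceil\gamma\ln n/\ln(1/\varepsilon)\rceil=o(\log n)$. Choose a uniformly random set of $j$ coordinates, and let $A=B$ consist of the vectors equal to $1$ on it. These are synapses of order $j$, and $a=b=\varepsilon^j=n^{-\gamma+o(1)}$. With probability $1-o(1)$, a pair of law $\pi$ has at least $\alpha c/2\ge2j$ common ones. So we may take
$$
\beta=(\alpha\varepsilon/4)^j=n^{-\gamma(1+\theta)+o(1)} .
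$$
Lemma 3.5 gives $\rho_u=\gamma\theta$ and $\rho_q=1-\gamma(1-\theta)$. Testing every label gives the same formulas for $\gamma=0$. These pairs form the segment from $(1,0)$ to $(\theta,\theta)$, and every pair in the stated region is coordinatewise at least one of them. ∎

**Remark 4.2.** A fixed $\alpha$ corresponds to $\theta=0$. Under the assumptions above, $n^{1+o(1)}$ synapses and $n^{o(1)}$ reads then suffice. For $\theta>0$, no polynomial amount of stable memory brings the time below $n^{\theta-o(1)}$.

## 5. Dense, unbiased patterns

Now let $y$ be uniform in $\{-1,1\}^d$. The query flips each coordinate independently with probability $(1-\alpha)/2$, so its overlap with $y$ is about $\alpha d$. Throughout this section $d/\log n\to\infty$.

We use the two-function form of the Bonami–Beckner theorem [7, 5], see [21, Chapter 10]. It states that (1) holds for this law whenever $(p-1)(r-1)\ge\alpha^2$.

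**Theorem 5.1.** *Fix $\alpha\in(0,1)$. Then $(\rho_q,\rho_u)$ is attainable if and only if*
$$
\sqrt{\rho_q}+\alpha\sqrt{\rho_u}\ \ge\ \sqrt{1-\alpha^2}. \tag{4}
$$
*Every such pair is attained by Hebbian cells with $\Lambda=O(\log n)$ and an error probability tending to $0$.*

*Proof.* For $u>0$, take $p=1+u$ and $r=1+\alpha^2/u$ in (3). After rearranging, this reads
$$
(\rho_q+u\rho_u)(1+\alpha^2/u)\ge1-\alpha^2 .
$$
The infimum of the left-hand side over $u>0$ is $(\sqrt{\rho_q}+\alpha\sqrt{\rho_u})^2$. This proves necessity.

For sufficiency we apply Lemma 3.5 to the cap filters of [4, 2]. The test accepts when the overlap on the first $m=\min(d,\lceil(\ln n)^2\rceil)$ coordinates is at least $\alpha m/2$. By Hoeffding's inequality, both error probabilities are at most $e^{-\alpha^2m/8}=n^{-\omega(1)}$.

Fix $\sigma\in[\alpha,1/\alpha]$ and put $\tau=\sqrt{2d\ln n}$. For $g$ uniform in $\{-1,1\}^d$, let
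$$
A=\{z:\langle g,z\rangle\ge\sigma\tau\},\qquad B=\{y:\langle g,y\rangle\ge\tau\}.
$$
Hoeffding's inequality allows $a=n^{-\sigma^2}$ and $b=1/n$.

With probability $1-o(1)$, the vectors $y$ and $z$ agree in $(1+\alpha)d/2+O(d^{2/3})$ coordinates. Fix such a pair. Let $U$ and $V$ be the sums of $g_ly_l$ over the coordinates where they agree and disagree, respectively. These are independent sums of random signs, with $\langle g,y\rangle=U+V$ and $\langle g,z\rangle=U-V$. For any $\eta>0$, we have $z\in A$ and $y\in B$ whenever
$$
U>\Big(\frac{1+\sigma}2+\eta\Big)\tau\qquad\text{and}\qquad\Big|V-\frac{1-\sigma}2\,\tau\Big|<\eta\tau .
$$
Since $\sqrt d\ll\tau\ll d$, the moderate deviation principle gives Gaussian exponents for both events. Letting $\eta\to0$, we may take $\beta=n^{-E-o(1)}$, where
$$
E=\frac{(1+\sigma)^2}{2(1+\alpha)}+\frac{(1-\sigma)^2}{2(1-\alpha)}=\frac{1+\sigma^2-2\alpha\sigma}{1-\alpha^2}.
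$$
Lemma 3.5 then gives
$$
\rho_u=E-1=\frac{(\sigma-\alpha)^2}{1-\alpha^2},\qquad\rho_q=E-\sigma^2=\frac{(1-\alpha\sigma)^2}{1-\alpha^2}.
$$
As $\sigma$ runs through $[\alpha,1/\alpha]$, we obtain all cases of equality in (4). ∎

The lower bound carries over to the usual worst-case problem.

**Corollary 5.2.** *Fix $\gamma>1$. Suppose that, for every database and query in $\{-1,1\}^d$, a stable memory returns a $\gamma$-approximate Euclidean nearest neighbor with probability at least $2/3$. Then its exponents satisfy*
$$
\gamma^2\sqrt{\rho_q}+(\gamma^2-1)\sqrt{\rho_u}\ge\sqrt{2\gamma^2-1}.
$$

*Proof.* Take $\alpha>1-\gamma^{-2}$. With probability $1-o(1)$, the squared distance from the query to $x^\mu$ is $(2(1-\alpha)+o(1))d$, and to every other pattern it is $(2+o(1))d$. So $\mu$ is the only valid answer. Apply (4) and let $\alpha$ decrease to $1-\gamma^{-2}$. ∎

Next we remove the planted neighbor altogether.

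**Corollary 5.3.** *Let the patterns and the query be independent and uniform in $\{-1,1\}^d$. If a stable memory with $W\le n^{O(1)}$ finds an exact nearest neighbor with probability bounded away from $0$, then $T\ge n^{1-o(1)}$.*

*Proof.* Fix $\eta\in(0,1/2)$ and put $\alpha=\sqrt{2(1-\eta)(\ln n)/d}$, which tends to $0$. By moderate deviations, a pattern has overlap at least $\alpha d$ with the query with probability $n^{-1+\eta+o(1)}$. So the nearest neighbor has such an overlap with probability $1-o(1)$. Therefore
$$
\sum_\mu\mathbb P\big(\text{the output is }\mu,\ \langle x^0,x^\mu\rangle\ge\alpha d\big)=\Omega(1).
$$
Planting the query at $\mu$ with correlation $\alpha$ multiplies the probability of each outcome by $\prod_l(1+\alpha x^0_lx^\mu_l)$. When the overlap is at least $\alpha d$, this factor is at least
$$
(1+\alpha)^{(1+\alpha)d/2}(1-\alpha)^{(1-\alpha)d/2}\ge e^{\alpha^2d/2}=n^{1-\eta}.
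$$
Hence the same algorithm solves the planted problem with $\delta=\Omega(n^{-\eta})$. Since $\alpha\to0$, inequality (1) holds for any fixed $p,r>1$ and large $n$. Corollary 3.3 gives
$$
T^{1/p}W^{1-1/p}\ge n^{1/r-3\eta-o(1)} .
$$
Now let $p,r\to1$ and $\eta\to0$. ∎

Theorem 3.1 remains informative for much larger loads and for cells of any kind.

**Corollary 5.4.** *Fix $\alpha,\eta\in(0,1)$. Consider any memory with $S$ cells whose loads are all $O(n^{1-\eta})$ with probability $1-o(1)$. If an algorithm reads $t=n^{o(1)}$ cells and succeeds with probability at least $1/2$, then $S\ge n^{\eta/\alpha^2-o(1)}$.*

*Proof.* We have $\sum_sa_s\le t$. So Theorem 3.1 and Hölder's inequality give $t^{1/p}S^{1-1/p}=\Omega(n^{\eta/r})$. With $p=1+u$ and $r=1+\alpha^2/u$, this yields $S\ge n^{\eta(1+u)/(u+\alpha^2)-o(1)}$. Let $u\to0$. ∎

By Lemma 3.2, this applies to Hebbian cells with a ratio as large as $n^{1-\eta}$. The argument also determines what quantum access can gain.

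**Corollary 5.5.** *Fix $\alpha\in(0,1)$. Consider a deterministic memory with $n^{1+\rho_u+o(1)}$ cells, whose loads are all $n^{o(1)}$ with probability $1-o(1)$. If an algorithm makes $t=n^{\rho+o(1)}$ quantum queries to the memory and succeeds with probability at least $1/2$, then $(2\rho,\rho_u)$ satisfies (4). This is optimal.*

*Proof.* Use the planted and null runs from the proof of Theorem 3.1, and let $\mathcal G$ be the event that the loads are small. Let $m_s(z)$ be the squared amplitude on address $s$, summed over the queries of the null run. Then $\sum_sm_s(z)\le t$.

Here $\phi_s\in\{0,1\}$. Replacing the oracle one query at a time, as in [6], and using the Cauchy–Schwarz inequality, we see that the two final states differ in norm by at most $2\big(t\sum_sm_s(z)\phi_s(\mu,y)\big)^{1/2}$. On average, the probabilities of returning $\mu$ differ by at least $1/2-1/n$. By Jensen's inequality,
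$$
\Omega(1)\le\mathbb E\Big[\mathbf 1_{\mathcal G}\min\Big(1,\,t\sum_sm_s\phi_s\Big)\Big]\le\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_s\min(1,tm_s(z))\,\phi_s(\mu,y)\Big].
$$
This is (2) with the indicators replaced by functions of $z$ that lie in $[0,1]$ and sum to at most $t^2$. Applying (1) and Hölder's inequality as before gives (3) with $\rho_q=2\rho$, and hence (4).

For optimality, modify the memory of Theorem 5.1. For each class and filter, store the least label in $B_j$, and give each pattern a cell of its own. These cells have load $O(\log n)$ by Lemma 3.2. Then run Grover's search over the candidates. ∎

## 6. Conclusion

We determined the exact time and space exponents of associative memories of subpolynomial precision, for sparse and for dense random patterns. Suitable features and pooling make the number of synapses read polynomially sublinear. However, no choice of order, cascade or read-out improves on the exponents of optimal hashing. The same limit applies to clipped memories and to arbitrary searches in the proximity graphs described in Section 3.

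Our upper bounds count memory accesses, and all statements are asymptotic. Our tight lower bounds do not cover every construction. Noiseless sums of many patterns have large load. We have also not bounded the loads of greedy incremental constructions, such as HNSW or the allocation rule of [14] applied to the whole database. Theorem 3.1 holds for these too, so a bound on their loads is all that is missing.

The main remaining question is whether an unrestricted data structure can answer queries in time $n^{o(1)}$ with space $n^{o(1/\alpha^2)}$ as $\alpha\to0$. By Corollary 5.4, such a structure would need cells that are each influenced by $n^{1-\eta}$ patterns, with $\eta\to0$.
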